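# A Linear Law for Information Loss in Chaotic Dropout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many layers of weak dropout it takes to erase the input of a random tanh network, when information is measured in Shannon's sense and the last layer is read with finite precision. We prove that the mutual information per neuron falls linearly with depth. At depth $L$ it equals $(\mathcal C-Lh(p))_+$, up to an error that vanishes for wide, deep networks with weak dropout. Here $h(p)$ is the binary entropy of the drop probability and $\mathcal C$ is a capacity of the network without dropout. This capacity is positive exactly in the chaotic phase, and it is zero at the edge of chaos. A chaotic network therefore carries information to depth $\mathcal C/h(p)$, which diverges as $p\to0$ although the correlation depth scale $\xi_c$ stays bounded. Short of that depth, exponentially many inputs can be decoded exactly. Finally, continuous masks with an identical mean field theory erase the information in $O(\log(1/p))$ layers, so no mean field depth scale can predict the answer.

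## 1 Introduction

The mean field theory of Poole et al. (2016) divides random neural networks into an ordered and a chaotic phase. Schoenholz et al. (2017) found that in both phases the correlation between two inputs relaxes exponentially, over a depth $\xi_c$ that diverges at the phase boundary. They also found that any amount of dropout, however small, removes the divergence. In this picture information decays exponentially and travels furthest at the edge of chaos.

Correlation is only one way to read a layer, however. In this paper we give the reader the weights and the last layer, up to a fixed measurement noise, and hide only the dropout masks. We then ask how deep the network must be before infinitesimal dropout has erased the input.

We first show that chaos by itself does not erase it. Without dropout, the information per neuron settles on a plateau $\mathcal C$ that persists to depth $e^{\sqrt N}$ at width $N$. The plateau is positive if and only if the network is chaotic.

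We then show that each layer of weak dropout lowers the plateau by the entropy of its mask, until nothing is left. Chaos amplifies every dropped neuron into a change of the whole output, so the masks compete with the input for a fixed capacity. This gives a new depth scale, $\mathcal C/h(p)$. It is controlled by the entropy of the masks, whereas mean field theory sees only their variance.

Mutual information in random networks has been studied before. Gabrié et al. (2018) gave a replica formula and proved it for two layers, and Chen & Xia (2021) proved a variational formula for any fixed number of layers. These results take the width to infinity at fixed depth, while our depths grow without bound. Tanner & Ughi (2021) approximated a Gaussian lower bound for networks with noise in every layer and found it largest on the edge of chaos. Contraction inequalities give geometric upper bounds for noisy circuits and networks (Evans & Schulman, 1999; Zhou et al., 2021). Adding noise to make the information finite follows Goldfeld et al. (2019), and Adilova et al. (2023) observed that continuous dropout achieves this while binary dropout does not. More recently, Fernandez Sarmiento (2026) derived weak-dropout scaling laws for $\xi_c$, and Matzberger & Prochno (2026) studied recovery from the noisy last layer of a ReLU network without dropout. To our knowledge, neither the linear law nor the positivity of the plateau has been established before.

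Several ideas are borrowed. That chaos can help a noisy readout appears in Toyoizumi & Abbott (2011), and chaotic maps were used as codes by Chen & Wornell (1998). Our argument follows the pattern of random coding and tree codes (Shannon, 1948; Gallager, 1968). The saturation of a channel by nuisance randomness is the mechanism of Wyner (1975) and Han & Verdú (1993). Those arguments rely on independent codewords. Here all codewords are produced by the same weight matrices, and most of the work goes into dealing with that dependence.

## 2 Background

Let $\phi=\tanh$ and fix $\sigma_w,\sigma_b,\tau>0$. The network has width $N$ and independent parameters $W^l_{ij}\sim N(0,\sigma_w^2/N)$ and $b^l_i\sim N(0,\sigma_b^2)$, collectively denoted $\theta$. The input $y^0=X\in[-1,1]^N$ is random and independent of $\theta$. For $0\le l\le L$,
$$z^l=W^l(m^l\odot y^l)+b^l,\qquad y^{l+1}=\phi(z^l).\tag{1}$$
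The input is not masked, so $m^0=\mathbf 1$. For $l\ge1$ the entries of $m^l$ are independent of each other, of $X$ and of $\theta$. Each equals $0$ with probability $p$ and $1/(1-p)$ otherwise. In the notation of Schoenholz et al., $\rho=1-p$.

We observe $Y=z^L+\tau g$, where $g$ is an independent standard Gaussian vector, and study
$$\mathcal I=\frac1N I(X;Y\mid\theta).\tag{2}$$
Logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$.

We recall the mean field quantities of the network without dropout. For a $2\times2$ covariance matrix $\Sigma$, set
$$F(\Sigma)_{ab}=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(Z_a)\phi(Z_b),\qquad Z\sim N(0,\Sigma).\tag{3}$$
On the diagonal this is a scalar map $V$ with a unique fixed point $q^*$. Let $\Sigma(c)$ have diagonal entries $q^*$ and correlation $c$. Then $F(\Sigma(c))=\Sigma(f(c))$ defines the correlation map $f$, and
$$\chi_1=f'(1)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt{q^*}\zeta)^2,\qquad \zeta\sim N(0,1).$$
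If $\chi_1\le1$, the attracting fixed point of $f$ is $c^*=1$. In the chaotic phase, $\chi_1>1$, it is a point $c^*\in(0,1)$. The correlation depth scale is given by $\xi_c^{-1}=-\log f'(c^*)$.

We will not assume the mean field approximation. All results concern the finite network (1), in the regime
$$0\le p\le p_0,\qquad N\ge N_0,\qquad L_0\le L\le e^{\sqrt N}.\tag{4}$$
A statement holds *in regime (4)* if, for every tolerance $\epsilon>0$, it holds for some $p_0>0$, $L_0$ and $N_0$. These depend only on $\epsilon$ and the fixed parameters. In particular, $p$ may be fixed as $N\to\infty$, or may tend to zero at any rate.

## 3 Capacity and the Order-to-Chaos Transition

Let $\mathcal C_N$ be the value of $\mathcal I$ when $p=0$, $L=N$ and $X$ is uniform on $[-1,1]^N$. Theorem 2 will show that any other large depth in regime (4) gives asymptotically the same value, and that no input distribution does better. We therefore call $\mathcal C_N$ the capacity. Our first result identifies it as an order parameter for chaos (see Appendix 6.4).

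**Theorem 1.** *Let $s^2=q^*(1-c^*)$. Then*
$$\limsup_{N\to\infty}\mathcal C_N\le\tfrac12\log\left(1+s^2/\tau^2\right).\tag{5}$$
*In particular, $\mathcal C_N\to0$ if $\chi_1\le1$. If $\chi_1>1$, then $\liminf_N\mathcal C_N>0$ for every $\tau$. In that case the lower and upper limits of $\mathcal C_N$ are both $(1+o(1))\,s^2/(2\tau^2)$ as $\tau\to\infty$.*

In this respect the edge of chaos belongs with the ordered phase. Its outputs merge slowly, but they do merge, and a readout of fixed precision eventually resolves only $o(N)$ nats.

In the chaotic phase, (5) also implies
$$\limsup_{N\to\infty}\mathcal C_N\le\frac{q^*}{\tau^2f''(c^*)\,\xi_c}.\tag{6}$$
As the critical line is approached at fixed $\sigma_b$, $f''(c^*)$ tends to a positive limit. The capacity thus vanishes at least as fast as $\xi_c$ diverges.

## 4 Dropout

We now turn to the main result (see Appendix 6.9).

**Theorem 2.** *In regime (4), every input distribution satisfies*
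$$\mathcal I\le\big(\mathcal C_N-Lh(p)\big)_++\epsilon,$$
*and the uniform distribution on $[-1,1]^N$ satisfies*
$$\Big|\,\mathcal I-\big(\mathcal C_N-Lh(p)\big)_+\Big|\le\epsilon.\tag{7}$$

In the chaotic phase the information therefore runs out at the depth
$$L^*=\frac{\mathcal C_N}{h(p)}\approx\frac{\mathcal C_N}{p\log(1/p)}.\tag{8}$$
For a coarse readout, Theorem 1 makes this explicit: $L^*\approx q^*(1-c^*)/(2\tau^2h(p))$. If on average one neuron per layer is dropped, then $L^*\approx\mathcal C_NN/\log N$. At depth $L^*/2$, half of the capacity is still available, while the mean field signal $e^{-L/\xi_c}$ is exponentially small in $1/h(p)$.

To see where (7) comes from, use the chain rule:
$$I(X;Y\mid\theta)=I(z^L;Y\mid\theta)-I(z^L;Y\mid X,\theta).\tag{9}$$
The first term is all the information the readout receives, and it is about $N\mathcal C_N$. The second is the information it receives about the masks, which is at most their entropy $NLh(p)$. The content of the theorem is that this bound is attained until the capacity is full.

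The proof has three steps. First, two passes that differ slightly are driven apart, and the probability that they fail to stay apart can be made smaller than $e^{-AN}$ for any given $A$. Second, once they are apart, the second pass explains the output of the first with relative likelihood at most about $e^{-N\mathcal C_N}$. Third, to avoid being driven apart, the second pass must drop nearly all the neurons that the first one dropped. This has probability at most about $e^{-NLh(p)}$.

### 4.1 Exact recovery

The surviving information is enough to identify an input, although the masks are unknown (see Appendix 6.10).

**Theorem 3.** *Let $\chi_1>1$ and fix $\kappa>0$. Let $X$ be uniform on a deterministic set of at most $e^{RN}$ points of $[-1,1]^N$ with pairwise distances at least $\kappa\sqrt N$. In regime (4), if*
$$R+Lh(p)\le\mathcal C_N-\epsilon,$$
*then the most probable input given $(Y,\theta)$ equals $X$ with probability at least $1-\epsilon$.*

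For a set of exactly $e^{RN}$ points with $R>0$ fixed, Theorem 2 and Fano's inequality show that the condition is sharp. If $R+Lh(p)$ exceeds $\mathcal C_N$ by a fixed amount, then for suitable $p_0,L_0,N_0$ the error probability stays bounded away from zero.

### 4.2 Continuous masks

The mean field recursions with dropout involve the mask distribution only through its mean, $1$, and its variance, $v=p/(1-p)$. Masks that are uniform on $[1-\sqrt{3v},1+\sqrt{3v}]$ therefore give the same fixed points and the same depth scales. They do not give the same information (see Appendix 6.11).

**Theorem 4.** *For every $\epsilon>0$ there are $K$, $v_0>0$ and $N_0$ such that the following holds. With uniform masks of variance $0<v\le v_0$, and with $N\ge N_0$ and $K\log(1/v)\le L\le e^{\sqrt N}$, every input distribution satisfies $\mathcal I\le\epsilon$.*

Two chaotic networks with identical mean field theories can thus have information depths of order $1/(p\log(1/p))$ and at most of order $\log(1/p)$.

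## 5 Discussion

For weak dropout, correlation and Shannon information propagate according to different laws. Correlation decays exponentially, responds to the variance of the masks, and lasts longest near criticality. Information per neuron decays linearly, responds to the entropy of the masks, and reaches large depths only in the chaotic phase.

This does not conflict with the experiments of Schoenholz et al., in which $\xi_c$ predicts trainability. The decoder in Theorem 3 sums over all inputs and masks, and we make no claim that it can be run efficiently or found by gradient descent. The results do show that in the chaotic phase, at depths far beyond $\xi_c$, the last layer can still determine the input.

Several questions remain. Our estimates are per neuron, so they do not say when the last $o(N)$ nats disappear, either beyond $L^*$ or at criticality. We have not proved that $\mathcal C_N$ converges, and we evaluate it only for large $\tau$. The inputs are independent of the weights, so encoders adapted to a particular network are not covered.

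## 6 Appendix

Throughout, $N$ is large, $L\le e^{\sqrt N}$ and tolerances $\epsilon$ are small. The constant $C$ depends only on $\sigma_w,\sigma_b,\tau$. We write $\nu$ for the density of $N(0,\tau^2I_N)$.

It is convenient to write (1) as
$$z^l=G^lu^l,\qquad u^l=\big(\sigma_wN^{-1/2}\,m^l\odot y^l,\ \sigma_b\big)\in\mathbb R^{N+1},$$
where the $G^l$ are independent standard Gaussian $N\times(N+1)$ matrices. For small $v$, both mask distributions take values in $[0,2]$. Hence $\sigma_b^2\le|u^l|^2\le\bar q:=\sigma_b^2+4\sigma_w^2$.

Appendices 6.1–6.7 apply to both mask distributions, with $v\le v_0$ in place of $p\le p_0$ in (4).

A *run* is a choice of input and masks, propagated through the weights $\theta$. For two runs, $\Sigma_l$ is the Gram matrix of $(u^l,u'^l)$ and $d_l=\operatorname{dist}(u'^l,\mathbb Ru^l)$. We measure $2\times2$ matrices by their largest entry in absolute value.

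Call a mask *$\eta$-small* if at most $\eta N$ of its entries lie outside $[1-\eta,1+\eta]$. By Chebyshev's inequality and a union bound, for any $\eta,A>0$ and all small enough $v$,
$$\mathbb P(\text{some mask of a run is not }\eta\text{-small})\le L\,2^N(v/\eta^2)^{\eta N}\le e^{-AN}.\tag{10}$$

We use Hoeffding's inequality and the following standard facts (Boucheron et al., 2013; Davidson & Szarek, 2001).

- A function $H$ of a standard Gaussian vector satisfies $\operatorname{Var}H\le\mathbb E|\nabla H|^2$. If $H$ is 1-Lipschitz, then $\mathbb P(H\le\mathbb EH-t)\le e^{-t^2/2}$.
- The operator norm satisfies $\mathbb P(\|G^l\|>\sqrt N+\sqrt{N+1}+t)\le e^{-t^2/2}$.
- A ball of radius $t\sqrt n$ in $\mathbb R^n$ has volume at most $(5t)^n$.

By the last fact, for each $A$ there is $\sigma_0=\sigma_0(A)\in(0,1]$ with the following property. If $u$ is formed from a uniform $y\in[-1,1]^N$ without a mask, and $u'$ is independent of $u$, then
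$$\mathbb P\big(|u-u'|<\sigma_0\mid u'\big)\le e^{-AN}.\tag{11}$$

### 6.1 Approximate mean field orbits

Let $\mathcal K$ be the compact set of $2\times2$ covariance matrices with diagonal in $[\sigma_b^2,\bar q]$. A *$\delta'$-orbit* is a sequence in $\mathcal K$ with $\|\Sigma_{l+1}-F(\Sigma_l)\|\le\delta'$ at every step.

**Result:**

(i) For each $\delta>0$ there are $t$ and $\delta'>0$ such that every $\delta'$-orbit of $t$ steps ends with both diagonal entries within $\delta$ of $q^*$.

(ii) For each $\delta,\kappa>0$ there are $t$ and $\delta'>0$ such that every $\delta'$-orbit of $t$ steps ends within $\delta$ of $\Sigma(c^*)$. When $\chi_1>1$, we require here that all correlations along the orbit are at most $1-\kappa$.

**Derivation:**

The map $V$ is increasing. The ratio $V(q)/q$ is strictly decreasing, because $\tanh(x)/x$ decreases in $|x|$. The iterates of $V$ therefore converge monotonically to $q^*$, uniformly on $[\sigma_b^2,\bar q]$. Uniform continuity gives (i).

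The Hermite expansion of $\phi$ (Daniely et al., 2016) gives
$$f(c)=a_0+\sum_{k\text{ odd}}a_kc^k,\qquad a_k\ge0,\qquad a_0=\sigma_b^2/q^*>0,\qquad f(1)=1.$$
So $f$ is increasing on $[-1,1]$ and strictly convex on $[0,1]$. For $c\le0$ we have $f(c)\ge a_0+(1-a_0)c>c$. It follows that $f(c)>c$ on $[-1,c^*)$ and $f(c)<c$ on $(c^*,1)$. The iterates of $f$ thus converge to $c^*$, uniformly on $[-1,1]$ if $\chi_1\le1$ and uniformly on $[-1,1-\kappa]$ otherwise.

Choose a number of iterations that brings all these correlations close to $c^*$. By uniform continuity of $F$, the same number of steps suffices for approximate orbits whose initial diagonal is close enough to $q^*$. By (i), a fixed number of preceding steps arranges this.

### 6.2 Two runs through one layer

**Result:**

Condition on $u^l$, $u'^l$ and on $\eta$-small masks for layer $l+1$.

(a) For each $\delta>0$ there is $a>0$ such that $\mathbb P(\|\Sigma_{l+1}-F(\Sigma_l)\|>\delta)\le e^{-aN}$ for all small $\eta$.

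(b) If $\chi_1>1$, there are $\lambda>1$ and $\delta_0,a>0$ such that the following holds for all small $\eta$. If $\big||u^l|^2-q^*\big|\le\delta_0$ and $d_l\le\delta_0$, then $\mathbb P(d_{l+1}<\lambda d_l)\le e^{-aN}$.

(c) For each $A$ there is $\beta\in(0,1)$ such that $\mathbb P(d_{l+1}<\beta d_l)\le e^{-AN}$ for all $\eta\le1/8$.

Moreover, $d_l\le|u^l-u'^l|\le Cd_l$.

**Derivation:**

The pairs $(z^l_i,z'^l_i)$ are independent with law $N(0,\Sigma_l)$, and the masks change $\Sigma_{l+1}$ by at most $C\eta$. So (a) follows from Hoeffding's inequality.

Drop the layer index and write $u'=\alpha u+e$, where $e\perp u$ and $|e|=d$. Both vectors have last coordinate $\sigma_b$, so $|\alpha-1|\le d/\sigma_b$. This gives $|u-u'|\le Cd$.

For (b) and (c) we may assume $d>0$. Given $z=Gu$, we have $z'=\alpha z+d\zeta$ with $\zeta$ standard Gaussian. Let $S$ be the set of coordinates at which both masks lie in $[1-\eta,1+\eta]$, so that $n=|S|\ge(1-2\eta)N$. Put
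$$w=d^{-1}\phi(\alpha z+d\zeta)_S,\qquad \ell=\operatorname{span}\big(m_i\phi(z_i)/m_i'\big)_{i\in S},\qquad \Delta=\operatorname{dist}(w,\ell).$$
The line $\ell$ is determined by $z$, and $w$ is a 1-Lipschitz function of $\zeta$. Discarding the coordinates outside $S$ gives
$$d_{l+1}\ge(1-\eta)\,\sigma_wN^{-1/2}\Delta\,d.\tag{12}$$

For (b), note that the $w_i$ are independent given $z$. Gaussian integration by parts gives
$$1\ge\operatorname{Var}(w_i\mid z)\ge\mathbb E[\zeta_iw_i\mid z]^2=\psi(z_i),\qquad \psi(x):=\big(\mathbb E_\zeta\phi'(\alpha x+d\zeta)\big)^2.$$
Projecting out a line removes at most $1$ from the total variance, and $\operatorname{Var}(\Delta\mid z)\le1$. Hence
$$\mathbb E[\Delta\mid z]^2\ge\sum_{i=1}^N\psi(z_i)-2\eta N-2.$$
As $\delta_0\to0$, $\sigma_w^2\,\mathbb E\psi(z_i)$ tends to $\chi_1>1$, uniformly under the hypotheses of (b). Apply Hoeffding's inequality to the sum and Gaussian concentration to $\Delta$. With (12), this proves (b).

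For (c), a change of variables shows that the density of $w_i$ given $z$ is at most
$$\sup_x(2\pi)^{-1/2}e^{-x^2/2}\cosh^2(\alpha z_i+dx)\le e^{2|\alpha z_i|+2d^2}.$$
The product of these bounds has expectation at most $C^N$.

Choose $r\ge1$ with $\mathbb P(|\zeta|>r\sqrt N)\le e^{-(A+1)N}$. Outside this event, $w$ lies in a ball of radius $r\sqrt N$ determined by $z$. For $t\le1$, the points of this ball within $t\sqrt N$ of $\ell$ are covered by $3r/t$ balls of radius $2t\sqrt N$. Since $n\ge3N/4$, for small $t$ we get
$$\mathbb P(\Delta\le t\sqrt N)\le e^{-(A+1)N}+C^N(3r/t)(Ct)^{3N/4}\le e^{-AN}.$$
With (12), this proves (c).

### 6.3 Separated runs stay separated

**Result:**

Let $\chi_1>1$. For all $A,\delta>0$ there are $K_0,\eta,a>0$ with the following property. Take two runs with fixed initial vectors and fixed $\eta$-small masks. Call layer $l$ *deviant* if $\|\Sigma_l-\Sigma(c^*)\|>\delta$ even though
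$$l\ge j+K_0\big(1+\log_+(1/|u^j-u'^j|)\big)\quad\text{for some }j.$$
The probability that more than $K_0$ layers are deviant is at most $e^{-AN}$. Each given layer is deviant with probability at most $e^{-aN}$.

**Derivation:**

We use the following counting bound. Suppose each step fails with conditional probability at most $e^{-aN}$, given the past. Then $J$ or more steps fail with probability at most $L^Je^{-aJN}$. This is below $e^{-(A+1)N}$ for a constant $J=J(a,A)$.

*The runs do not merge.* Take $\lambda,\delta_0$ from 6.2(b). Take $t_1,\delta_1$ from 6.1(i), with tolerance $\delta_0$. Take $\beta$ from 6.2(c), with exponent $A+2$. Outside an event of probability $Ce^{-(A+1)N}$, two things hold:

- $d_{l+1}\ge\beta d_l$ at every step.
- Only a bounded number of steps violate 6.2(b), or violate 6.2(a) with tolerance $\delta_1$.

Call a step *good* if it has $t_1$ predecessors and neither it nor they are violations. All but a bounded number $J$ of steps are good. At a good step, $|u^l|^2$ is within $\delta_0$ of $q^*$.

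Put $D_l=\min(d_l,\beta\delta_0)$. Every step has $D_{l+1}\ge\beta D_l$. A good step has $D_{l+1}\ge\min(\lambda D_l,\beta\delta_0)$, by 6.2(b) if $d_l\le\delta_0$ and by $d_{l+1}\ge\beta d_l$ otherwise. By induction,
$$D_l\ge\beta^J\min\big(\lambda^{l-j-J}D_j,\ \beta\delta_0\big)\qquad(l\ge j).$$
Since $d_j\ge|u^j-u'^j|/C$, there is a constant $K_1$ such that
$$d_l\ge d_*:=\beta^{J+1}\delta_0\quad\text{whenever}\quad l\ge j+K_1\big(1+\log_+(1/|u^j-u'^j|)\big).$$
At such layers the correlation is at most $1-\kappa$, where $\kappa=d_*^2/(2\bar q)$.

*The runs follow the fixed point.* Take $t_2,\delta_2$ from 6.1(ii) for this $\kappa$ and the given $\delta$. Shrink $\eta$ so that 6.2(a) applies with tolerance $\delta_2$, and let $K_0\ge K_1+t_2$. Outside the event excluded above, a deviant layer must have a step with error above $\delta_2$ among the $t_2$ steps before it. For a given layer this is exponentially unlikely. By the counting bound, outside an event of probability $e^{-(A+1)N}$ it happens for only a bounded number of layers. Enlarging $K_0$ completes the proof.

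### 6.4 Bounds on the capacity

**Result:**

Theorem 1 and (6) hold. Moreover, if $\chi_1\le1$, then $\mathcal I\le\epsilon$ in regime (4) for every input distribution.

**Derivation:**

Let $w=z^L-\mathbb E[z^L\mid\theta]$. For two runs that are independent given $\theta$, we have $\mathbb E|w|^2=\frac N2\mathbb E|u^L-u'^L|^2$. The Gaussian maximizes entropy at a given variance, so Jensen's inequality gives
$$\mathcal I\le\frac1NI(z^L;Y\mid\theta)\le\frac12\log\Big(1+\frac{\mathbb E|u^L-u'^L|^2}{2\tau^2}\Big).\tag{13}$$
If $\chi_1\le1$, apply (10), 6.2(a) and 6.1(ii) to the last $t$ layers. They show that the right side is at most $\epsilon$ in regime (4).

Now let $\chi_1>1$, $p=0$ and $L=N$, with uniform inputs. By (11) and 6.3, for each $\delta$ there is $a>0$, independent of $\tau$, such that
$$\mathbb P\big(\|\Sigma_L-\Sigma(c^*)\|>\delta\big)\le e^{-aN}.$$
Hence $\mathbb E|w|^2/N\to s^2$, and (13) gives (5).

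For the lower bound, let $w'$ be an independent copy of $w$ given $\theta$. Expanding the Gaussian density and applying Jensen's inequality,
$$N\mathcal C_N=\frac{\mathbb E|w|^2}{2\tau^2}-\mathbb E\log\mathbb E_{w'}\exp\Big(\frac{w'\cdot(w+\tau g)}{\tau^2}-\frac{|w'|^2}{2\tau^2}\Big)\ge\frac{\mathbb E|w|^2}{2\tau^2}-\log\mathbb E\,e^{w\cdot w'/\tau^2}.$$
Take four runs that are independent given $\theta$. By Jensen's inequality again, the last expectation is at most $\mathbb E\exp\big((z_1^L-z_3^L)\cdot(z_2^L-z_4^L)/\tau^2\big)$.

Given the vectors $u^L_1,\dots,u^L_4$, this inner product is a sum of $N$ independent products of jointly Gaussian variables with bounded variances. Each product has mean $\omega=(u^L_1-u^L_3)\cdot(u^L_2-u^L_4)$. For large $\tau$, the conditional expectation is therefore at most $\exp(N\omega/\tau^2+C'N/\tau^4)$, with $C'$ independent of $\tau$.

We always have $|\omega|\le4\bar q$, and $|\omega|\le4\delta$ except with probability $4e^{-aN}$. So for large $\tau$ with $\tau^2\ge8\bar q/a$,
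$$\liminf_N\mathcal C_N\ge\frac{s^2/2-4\delta}{\tau^2}-\frac{C'}{\tau^4}.$$
Since $\delta$ is arbitrary, this and (5) give the asymptotics as $\tau\to\infty$. The capacity is nonincreasing in $\tau$, so its lower limit is positive for every $\tau$.

Finally, $f''$ increases on $[0,1]$. Taylor's formula at $c^*$, evaluated at $1$, gives
$$\tfrac12f''(c^*)(1-c^*)\le1-f'(c^*)\le1/\xi_c.$$
With (5), this proves (6).

### 6.5 The last layers

Fix $T\ge1$ and put $k=L-T$. Let $\Phi_l$ be the map from $z^l$ to $z^L$ with the masks removed. Define
$$\tilde z=\sqrt{q^*}\,\frac{z^{k-1}}{|u^{k-1}|},\qquad \tilde Y=\Phi_{k-1}(\tilde z)+\tau g.$$
The vector $\tilde z$ has law $N(0,q^*I)$ and is independent of $u^{k-1}$ and of $G^k,\dots,G^L$. Given these matrices, $\tilde Y$ has density
$$P_T(y)=\mathbb E_\zeta\,\nu\big(y-\Phi_{k-1}(\sqrt{q^*}\zeta)\big).$$
Set
$$\mathcal C_{N,T}=\frac1N\,\mathbb E\log\frac{\nu(\tau g)}{P_T(\tilde Y)}.$$
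This is the mutual information per neuron of a fixed-depth network without dropout. It does not depend on $L$, the input or the masks. By the maximum entropy bound, it lies in $[0,\bar C]$, where $\bar C=\frac12\log(1+\bar q/\tau^2)$.

**Result:**

(a) For fixed $T$, the variance of $\log(\nu(\tau g)/P_T(\tilde Y))$ is $O(N)$.

(b) For fixed $T$, in regime (4),
$$\mathbb E\sup_Q\big|\log Q(Y)-\log Q(\tilde Y)\big|\le\epsilon^2N.$$
The supremum is over all mixtures $Q$ of densities $\nu(\cdot-x)$ with $|x|\le\sqrt{\bar q}\,\|G^L\|$.

(c) For fixed $T$, in regime (4), $I(z^L;Y\mid\theta)\le N(\mathcal C_{N,T}+\epsilon)$.

**Derivation:**

Let $B=1+N^{-1/2}(|g|+\max_{l\ge k}\|G^l\|)$. All moments of $B$ are bounded uniformly in $N$. The function $\phi$ is bounded and 1-Lipschitz. So $\Phi_{k-1}(z)$ has norm at most $CB\sqrt N$, and its derivative in $(z,G^k,\dots,G^L)$ has norm at most $(CB)^{T+1}$.

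It follows that, uniformly in $\zeta$, the function $\log\nu(\tilde Y-\Phi_{k-1}(\sqrt{q^*}\zeta))$ has gradient of norm at most $(CB)^{T+2}\sqrt N$ in the Gaussian variables $(\tilde z,g,G^k,\dots,G^L)$. The gradient of $\log P_T(\tilde Y)$ is a weighted average of these gradients. The Poincaré inequality and $\operatorname{Var}\log\nu(\tau g)=N/2$ give (a).

The same Lipschitz estimate gives, for any run and any $l\ge k-1$,
$$|z^L-\Phi_l(z^l)|\le(CB)^{T+1}\sum_{j>l}|m^j-\mathbf 1|.\tag{14}$$
Including the difference between $z^{k-1}$ and $\tilde z$, and using independence, we obtain
$$\mathbb E|Y-\tilde Y|^2\le K_TN\Big(v+\mathbb E\big(|u^{k-1}|^2-q^*\big)^2\Big),$$
where $K_T$ does not depend on $N$. By (10), 6.2(a) and 6.1(i), the bracket is arbitrarily small in regime (4). Every mixture $Q$ as in (b) satisfies
$$|\log Q(y)-\log Q(y')|\le\tau^{-2}|y-y'|\big(|y|+|y'|+\sqrt{\bar q}\|G^L\|\big).$$
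The Cauchy–Schwarz inequality now gives (b).

For (c), $P_T$ is a probability density determined by $\theta$. Nonnegativity of relative entropy gives $I(z^L;Y\mid\theta)\le\mathbb E\log(\nu(\tau g)/P_T(Y))$. Apply (b) with $Q=P_T$.

### 6.6 The likelihood of a separated run

Let $Y$ come from a first run, and consider a second run with the same mask distribution. The inputs and masks of the two runs may depend on each other, but they are jointly independent of $(\theta,g)$. Write $\mathbb E'$ and $\mathbb P'$ for averages over the second run, conditional on $\theta$, $g$ and the first run. Put
$$\Lambda=\frac{\nu(Y-z'^L)}{\nu(Y-z^L)}.$$
Integrating over $g$ alone gives $\mathbb E_g\Lambda=1$. For a constant $K$, let $\mathcal S$ be the event that
$$j+K\big(1+\log_+(1/|u^j-u'^j|)\big)\le L\quad\text{for some }j.$$

**Result:**

Let $\chi_1>1$. For every $\epsilon>0$ there are $T$ and $K$ such that, in regime (4), with probability at least $1-\epsilon$,
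$$\mathbb E'[\Lambda\mathbf 1_{\mathcal S}]\le e^{-N(\mathcal C_{N,T}-\epsilon)}.\tag{15}$$

**Derivation:**

Put $A=\bar C+1$. We choose the constants in this order: $\delta$ and $M$; then $T$ and $K$; then $\eta$; then those of regime (4). It suffices to prove the claim with a fixed multiple of $\epsilon$ in place of $\epsilon$.

*Step 1: a layer where all overlaps are typical.* Start $M$ auxiliary runs at layer $k=L-T$, from independent uniform vectors $y^k\in[-1,1]^N$ and without masks. From now on, $\mathbb E'$ also conditions on these runs. This does not change the left side of (15).

Let $\mathcal E_l$ be the event that, at layer $l$, every pair among the $M+2$ runs has Gram matrix within $\delta$ of $\Sigma(c^*)$. Take $K_0$ from 6.3 and $\sigma_0$ from (11), and set
$$T>K_0\big(1+\log(1/\sigma_0)\big)+(M+2)^2K_0+1,\qquad K=K_0+T.$$
Apply 6.3 to every pair. Pairs containing an auxiliary run are separated at layer $k$, by (11). The remaining pair is separated early enough on $\mathcal S$. So, up to an event of probability $O(e^{-AN})$, $\mathcal S$ implies $\mathcal E_l$ for at least one $l\in[k,L)$.

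Let $\mathcal B$ be the union of three events:

- the exceptional event just described;
- some mask is not $\eta$-small;
- $\max_{l\ge k}\|G^l\|>B_0\sqrt N$, where $B_0$ is a large constant depending only on $A$.

Then $\mathbb P(\mathcal B)=O(e^{-AN})$. Since $\mathcal B$ does not involve $g$,
$$\mathbb E[\Lambda\mathbf 1_{\mathcal B}]=O(e^{-AN}).\tag{16}$$

*Step 2: at that layer the second run is almost a fresh sample.* Fix $l\in[k,L)$ and write $u=u^l$, $u'=u'^l$. Let $\bar u$ be the mean of the $M$ auxiliary vectors at layer $l$, and let $\bar z=G^l\bar u$. Put $\delta'=\delta+1/M$ and $r^*=c^*q^*$. On $\mathcal E_l$,
$$|u'-\bar u|^2=s^2+O(\delta'),\qquad (u'-\bar u)\cdot\bar u=O(\delta'),\qquad (u'-\bar u)\cdot u=O(\delta').$$
The Gram matrix of $(\bar u,u)$ is within $O(\delta')$ of $\begin{pmatrix}r^*&r^*\\ r^*&q^*\end{pmatrix}$, which is invertible because $0<c^*<1$. We can therefore write $u'=\bar u+e_1+e_2$, where
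$$e_1\in\operatorname{span}(\bar u,u),\qquad |e_1|=O(\delta'),\qquad e_2\perp\bar u,u,\qquad |e_2|^2=s^2+O(\delta').$$

Condition on all inputs and masks, on $g$, on every $G^j$ with $j\ne l$, and on $G^lu$ and $G^l\bar u$. This determines $\mathcal E_l$, $Y$ and the probability density
$$Q_l(y)=\mathbb E_\zeta\,\nu\big(y-\Phi_l(\bar z+s\zeta)\big).$$
The conditional law of $z'^l$ is $N(\bar z+G^le_1,|e_2|^2I)$.

On $\mathcal E_l\setminus\mathcal B$ we have $|z'^l-\bar z|\le C\sqrt N$ and $|G^le_1|\le C\delta'\sqrt N$. Where these two inequalities hold, the conditional density of $z'^l$ is at most $e^{C\delta'N}$ times the density of $N(\bar z,s^2I)$. The constant $C$ does not depend on $T$, so we may fix $\delta$ and $M$ at the outset with $C\delta'\le\epsilon$. Integrating gives
$$\mathbb E\left[\mathbf 1_{\mathcal E_l\setminus\mathcal B}\,\frac{\nu(Y-\Phi_l(z'^l))}{Q_l(Y)}\right]\le e^{\epsilon N}.\tag{17}$$

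An $\eta$-small mask has $|m-\mathbf 1|^2\le2\eta N$. Choose $\eta$ small in terms of $T$. Off $\mathcal B$, and when $|g|\le2\sqrt N$, (14) then gives
$$\nu(Y-z'^L)\le e^{\epsilon N}\nu\big(Y-\Phi_l(z'^l)\big).$$
Apply Markov's inequality to (17). With probability $1-o(1)$, for all $l\in[k,L)$,
$$\mathbb E'\big[\mathbf 1_{\mathcal E_l\setminus\mathcal B}\,\nu(Y-z'^L)\big]\le e^{3\epsilon N}Q_l(Y).\tag{18}$$

*Step 3: comparison with the capacity.* The density $Q_l$ is determined by $G^k,\dots,G^L$ and the auxiliary inputs. Given these, $\tilde Y$ has density $P_T$. Hence $\mathbb E[Q_l(\tilde Y)/P_T(\tilde Y)]=1$.

Use in turn 6.5(b), Markov's inequality for this ratio, and 6.5(a). With probability at least $1-\epsilon-o(1)$, for all $l\in[k,L)$,
$$Q_l(Y)\le e^{\epsilon N}Q_l(\tilde Y)\le e^{2\epsilon N}P_T(\tilde Y)\le e^{-N(\mathcal C_{N,T}-3\epsilon)}\,\nu(\tau g).$$
Sum (18) over $l$, and apply Markov's inequality to (16). With probability at least $1-\epsilon-o(1)$,
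$$\mathbb E'[\Lambda\mathbf 1_{\mathcal S}]\le Te^{-N(\mathcal C_{N,T}-6\epsilon)}+e^{-N(A-\epsilon)}.$$
Since $A\ge\mathcal C_{N,T}+1$, this proves the claim.

### 6.7 From separation to information

**Result:**

In the setting of 6.6, let $U$ be either $X$ or a constant. Let the input and masks of the second run be an independent copy of those of the first, given $U$. Suppose that $\mathbb P'(\mathcal S^c)\le e^{-RN}$ with probability at least $1-2\epsilon$. Then
$$I(z^L;Y\mid U,\theta)\ge N\big(\min(R,\mathcal C_{N,T})-C\epsilon\big).$$

**Derivation:**

The conditional density of $Y$ given $(U,\theta)$, evaluated at $Y$, is $\mathbb E'\nu(Y-z'^L)$. The information is therefore $\mathbb E[-\log\mathbb E'\Lambda]$.

The event $\mathcal S$ does not involve $g$, so $\mathbb E_g\mathbb E'[\Lambda\mathbf 1_{\mathcal S^c}]=\mathbb P'(\mathcal S^c)$. By Markov's inequality and (15), with probability at least $1-4\epsilon$,
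$$\mathbb E'\Lambda\le2e^{-N(\min(R,\mathcal C_{N,T})-\epsilon)}.$$
The negative part of $-\log\mathbb E'\Lambda$ has expectation at most $\mathbb E\Lambda=1$. Since $\mathcal C_{N,T}\le\bar C$, the result follows.

### 6.8 Counting dropped neurons

**Result:**

Let $\chi_1>1$, and take Bernoulli masks and $T$ as in 6.6. In regime (4), for every input distribution,
$$\Big|\frac1NI(z^L;Y\mid X,\theta)-\min\big(Lh(p),\mathcal C_{N,T}\big)\Big|\le C\epsilon.\tag{19}$$

**Derivation:**

The information is at most the entropy of the masks, $NLh(p)$. By (9), it is also at most $I(z^L;Y\mid\theta)$, which 6.5(c) bounds. This proves the upper bound.

The lower bound is trivial if $Lh(p)<\epsilon$, so assume $Lh(p)\ge\epsilon$. Since $h(p)\le2\sqrt p$ and $L\le e^{\sqrt N}$, we have $\log(1/p)\le3\sqrt N$. For small $p$ we also have $p\log(1/p)\ge(1-\epsilon)h(p)$. The expected number of dropped neurons therefore satisfies $n:=NLp\ge\epsilon\sqrt N/4$.

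We apply 6.7 with $U=X$. Let $t$ and $\kappa$ be small constants depending only on $\epsilon$, to be chosen below. Set
$$\sigma^2=\kappa p,\qquad L'=\big\lfloor L-K(1+\log(1/\sigma))\big\rfloor.$$
Because $L\ge\epsilon/h(p)$, we have $L'\ge(1-\epsilon)L$ for small $p$. Let
$$\mathcal D=\{(l,i):\ 1\le l\le L',\ m^l_i=0,\ |y^l_i|\ge2t\}.$$

The mask $m^l_i$ is independent of $y^l_i$, and $z_i^{l-1}$ is conditionally Gaussian with variance at least $\sigma_b^2$. So the expected number of dropped neurons with $|y_i^l|<2t$ is at most $Ctn$. Choose $t$ with $Ct\le\epsilon^2$. By the inequalities of Markov and Chebyshev, with probability at least $1-2\epsilon$,
$$|\mathcal D|\ge(1-3\epsilon)n\qquad\text{and}\qquad\max_{l\le L}\|G^l\|\le3\sqrt N.$$
We work on this event, which does not involve the second run.

On $\mathcal S^c$ we have $|u^l-u'^l|<\sigma$ for every $l\le L'$. Hence $|y^l-y'^l|^2\le9N\sigma^2$ for $1\le l\le L'$. In each such layer, the neurons of $\mathcal D$ that the second run keeps are of two kinds.

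- Those with $|y_i^l-y_i'^l|>t$. There are at most $9N\sigma^2/t^2$ of them.
- The others, which have $|y_i'^l|\ge t$. Each contributes at least $\sigma_w^2t^2/N$ to $|u^l-u'^l|^2$, so there are at most $N\sigma^2/(\sigma_wt)^2$ of them.

Choose $\kappa$ so that the two bounds sum to at most $\epsilon Np$. On $\mathcal S^c$, the second run must then drop at least $|\mathcal D|-\epsilon n\ge(1-2\epsilon)|\mathcal D|$ of the neurons in $\mathcal D$. Its masks are independent of $\mathcal D$. So for small $p$,
$$\mathbb P'(\mathcal S^c)\le2^{|\mathcal D|}p^{(1-2\epsilon)|\mathcal D|}\le p^{(1-3\epsilon)^2n}\le e^{-(1-7\epsilon)NLh(p)}.$$
Apply 6.7 with $R=(1-7\epsilon)Lh(p)$. Since $\mathcal C_{N,T}\le\bar C$, this gives (19).

### 6.9 The linear law

**Result:**

Theorem 2 holds.

**Derivation:**

If $\chi_1\le1$, both $\mathcal I$ and $\mathcal C_N$ are at most $\epsilon$ by 6.4, and the theorem follows.

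Let $\chi_1>1$. Combining (9), 6.5(c) and (19) shows that every input distribution satisfies
$$\mathcal I\le\big(\mathcal C_{N,T}-Lh(p)\big)_++C\epsilon.$$
For the uniform input, apply 6.7 with $U$ constant. By (11), $\mathbb P'(\mathcal S^c)\le e^{-\bar CN}$ as soon as $L\ge K(1+\log(1/\sigma_0(\bar C)))$. Hence $I(z^L;Y\mid\theta)\ge N(\mathcal C_{N,T}-C\epsilon)$. With (9) and (19), this gives
$$\big|\mathcal I-(\mathcal C_{N,T}-Lh(p))_+\big|\le C\epsilon.$$
The special case $p=0$, $L=N$ reads
$$|\mathcal C_N-\mathcal C_{N,T}|\le C\epsilon.\tag{20}$$
Substituting (20) and rescaling $\epsilon$ proves the theorem.

### 6.10 Exact recovery

**Result:**

Theorem 3 holds.

**Derivation:**

Apply 6.6 with a tolerance $\epsilon'$ that is a small multiple of $\epsilon$, and with an independent second run. Distinct inputs have $|u^0-u'^0|\ge\sigma_w\kappa$. So $X'\ne X$ implies $\mathcal S$ once $L_0$ is large.

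Let $\pi$ be the prior probability of the masks that were actually drawn. The posterior odds against the true input are
$$\frac{\mathbb E'[\Lambda\mathbf 1_{X'\ne X}]}{\mathbb E'[\Lambda\mathbf 1_{X'=X}]}\le\frac{\mathbb E'[\Lambda\mathbf 1_{\mathcal S}]}{e^{-RN}\pi},$$
because $\Lambda=1$ when the two runs coincide.

We claim that $-\log\pi\le N(Lh(p)+\epsilon')$ with probability at least $1-\epsilon'$. The variable $-\log\pi$ is nonnegative and has mean $NLh(p)$. If $Lh(p)\le\epsilon'^2$, Markov's inequality suffices. Otherwise $\log(1/p)\le3\sqrt N$, as in 6.8. The variance is then at most $NLh(p)\log(1/p)\le3\bar CN^{3/2}$, and Chebyshev's inequality suffices.

By (15) and (20), with probability at least $1-2\epsilon'$ the odds are at most
$$\exp\big(-N(\mathcal C_N-R-Lh(p)-C\epsilon')\big)<1.$$
On this event the true input has posterior probability above $1/2$.

### 6.11 Continuous masks

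**Result:**

Theorem 4 holds.

**Derivation:**

The case $\chi_1\le1$ is covered by 6.4. For $\chi_1>1$ we apply 6.7 with $U=X$, so the two runs share $y^1$.

For a small constant $t$, with probability $1-o(1)$ at least $N/2$ coordinates have $|y^1_i|\ge t$. On these coordinates, $m'^1$ is uniform on a cube of side $\sqrt{12v}$. The volume bound gives
$$\mathbb P'\big(|u^1-u'^1|<\kappa\sqrt v\big)\le(C\kappa/t)^{N/2}\le e^{-\bar CN}$$
for a small constant $\kappa$. Hence $\mathbb P'(\mathcal S^c)\le e^{-\bar CN}$ whenever
$$L\ge1+K\big(1+\log(1/(\kappa\sqrt v))\big).$$
For small $v$, both this condition and $L\ge L_0$ follow from $L\ge K\log(1/v)$.

By 6.7, $I(z^L;Y\mid X,\theta)\ge N(\mathcal C_{N,T}-C\epsilon)$. With (9) and 6.5(c), this gives $\mathcal I\le C\epsilon$. Rescaling $\epsilon$ completes the proof.
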